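\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,setspace,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bt}{\bm{\theta}}
\newcommand{\bT}{\bm{\Theta}}
\newcommand{\by}{\bm{y}}

\title{What Can a Bidder Reconstruct?\\
A Short Proof of Sufficient Conditions\\ for the Privacy Frontier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao and Tang show that a deterministic bilateral protocol lies on the Privacy
Frontier if it satisfies Ex-Post Potential Pivotality and No Avoidable Bidder
Distinctions. We give a short, self-contained proof of this theorem, and of their
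impossibility theorem, in their full model of finite type spaces and arbitrary
choice rules. The proof follows one object: the set of types that would have
answered a bidder's questions as he did. From these sets, each party to a
dominating protocol reconstructs everything the original protocol would have
revealed to that party. The same argument covers finite competing protocols that
randomize, provided they never err and the parties' coins are independent.
\end{abstract}

\noindent\textbf{Keywords}: Privacy, Communication Protocols, Auctions\\
\textbf{JEL Codes}: D44, D82, D83.

\onehalfspacing

\section{Introduction}

An auction leaks information in two directions. Answers tell the auctioneer about
the bidders, and questions tell a bidder about his rivals. \citet{GT} place a
protocol on the \emph{Privacy Frontier} if no other implementation of the same
choice rule reveals weakly less to every party and strictly less to some party.
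Their central tool, their Theorem 2, says that two conditions on a deterministic
protocol suffice for this. Why should conditions on one protocol rule out every
competitor?

Consider a loser in a descending auction. He has declined a list of prices, and he
can ask which of his possible types would have declined the same list. The answer
is exactly what the auctioneer now knows about him. The same is true in every
deterministic protocol: a bidder can compute, from his own questions and answers,
the set of his types that the auctioneer still considers possible. The auctioneer's
information is the product of these sets.

Our proof turns this observation into a reconstruction. Suppose that $P$ satisfies
the two conditions, and that $Q$ implements the same rule while revealing weakly
less to everyone. Run $Q$, and list for each bidder the types that would have
answered as he did. Ex-Post Potential Pivotality forces this list to be the one
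that $P$ would have produced. The auctioneer recovers her information in $P$ by
taking the product of the lists. Each bidder recovers his from his own list, type
and outcome, by No Avoidable Bidder Distinctions. Hence nobody learns less in $Q$.

The two theorems below are due to Gao and Tang; our contribution is the proof.
Their argument for Theorem~\ref{thm:frontier}, the only other one we know, compares
the partitions of $P$ and $Q$ one pair of type profiles at a time. It uses five
lemmas, including a chain argument that changes one bidder's type per step and two
separate analyses of three cases each. Ours uses one lemma, the classical rectangle
property with its sides written out, and one identity between sets. It needs
neither the chain argument nor the case analyses.

The proof also never uses the fact that $Q$ induces partitions. As a result, it
applies to finite protocols in which the parties toss independent coins, as long as
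the outcome is always correct (Proposition~\ref{prop:random}).

Section~\ref{sec:model} recalls the model. Section~\ref{sec:privacy} states the
lemma and the two theorems, and Section~\ref{sec:random} allows randomization.
Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:conclusion}
concludes. The Appendix contains the complete proofs, which rely on no outside
result.

\section{Model}\label{sec:model}

The model and all numbered definitions are those of \citet{GT}. The bidders are
$N=\{1,\dots,n\}$ and the auctioneer is $A$; we call all of them \emph{parties}.
Bidder $i$ has a finite type space $\Theta_i$, and $\bT=\prod_i\Theta_i$. A choice
rule is a map $\phi:\bT\to X$. A partition $\Omega_i$ of $X$ describes what bidder
$i$ sees of the outcome. When $i$ is fixed, we write $s,t$ for his types and
$\by,\by'$ for profiles of the other bidders' types.

A \emph{protocol} $P=(G,\bm S)$ consists of an extensive-form game $G$ among the
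bidders, of finite length and with perfect recall, and a pure strategy $S_i(t)$ for
each type $t$ of each bidder $i$. The strategy selects an action $S_i(t)(I)$ at
each of his information sets $I$. No incentive constraint is imposed. A profile
$\bt$ \emph{reaches} the terminal history $z$ if play under the strategies
$(S_i(\theta_i))_{i\in N}$ ends at $z$. The outcome is then $g(z)$. The protocol
\emph{implements} $\phi$ if $g(z)=\phi(\bt)$ whenever $\bt$ reaches $z$.

The auctioneer observes the whole history $z$. Bidder $i$'s \emph{record} $r_i(z)$
is the sequence of pairs $(I,a)$ listing the information sets at which he moves on
the way to $z$ and the actions he takes there. He observes
$(\theta_i,r_i(z),\omega_i)$, where $\omega_i$ is the cell of $\Omega_i$ that
contains $g(z)$. For a party $k$, write $\bt\sim_{(P,k)}\bt'$ if $k$ makes the same
observation at both profiles. The equivalence classes are $k$'s \emph{cells} in
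$P$. Finally, let
\[
\Pi_i^P(\bt)=\{t\in\Theta_i:(t,\bt_{-i})\sim_{(P,A)}\bt\}
\]
be the set of types of $i$ that the auctioneer cannot tell from $\theta_i$ when the
other types are $\bt_{-i}$.

Protocol $P$ \emph{reveals unnecessary information to the auctioneer about $i$} if
she distinguishes some pair $(s,\by),(t,\by)$ with the same outcome. It
\emph{reveals unnecessary information to bidder $i$} if he distinguishes some pair
$(s,\by),(s,\by')$ whose outcomes lie in the same cell of $\Omega_i$.

\subsection{Example: Descending Auction}

Two bidders have values in $\{1,2,3\}$ and a common, strictly increasing bidding
function. The auctioneer asks bidder 1 and then bidder 2 whether his value is $3$,
and then does the same for value $2$. The first to say yes wins and pays his bid.
If neither does, bidder 1 wins and pays the lowest bid. Suppose $\theta_2=1$.

\begin{center}
\begin{tabular}{cll}
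\toprule
$\theta_1$ & Bidder 2's record & Types of bidder 2 that would answer alike\\
\midrule
$3$ & empty & $\{1,2,3\}$\\
$2$ & no to $3$ & $\{1,2\}$\\
$1$ & no to $3$, no to $2$ & $\{1\}$\\
\bottomrule
\end{tabular}
\end{center}

The last column is computed from bidder 2's record alone, yet in every row it
equals $\Pi_2^P(\bt)$. Since it changes with $\theta_1$, bidder 2 learns
$\theta_1$, although he loses in all three rows.

\subsection{The Privacy Frontier}

\begin{definition}
Protocol $Q$ \emph{privacy-dominates} $P$ if, for every party $k$,
$\bt\sim_{(P,k)}\bt'$ implies $\bt\sim_{(Q,k)}\bt'$. The domination is
\emph{strict} if the converse implication fails for some party. A protocol
implementing $\phi$ is on the \emph{Privacy Frontier} if no protocol implementing
$\phi$ strictly privacy-dominates it.
\end{definition}

To place $P$ on the frontier, it is therefore enough to show that in any dominating
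implementation $Q$, each party's observation determines that party's cell in $P$.

\section{Privacy}\label{sec:privacy}

For a terminal history $z$ of a protocol, define the set of types that would have
answered as bidder $i$ did:
\[
R_i(z)=\{t\in\Theta_i: S_i(t)(I)=a\text{ for every pair }(I,a)\text{ in }r_i(z)\}.
\]
By its definition, \emph{$R_i(z)$ depends on $z$ only through the record $r_i(z)$}.
The next lemma is the only fact about game trees that we need.

\begin{lemma}\label{lem:record}
In any protocol $P$:
\begin{enumerate}
\item[(a)] $\bt$ reaches $z$ if and only if $\theta_i\in R_i(z)$ for every $i$;
\item[(b)] the auctioneer's cell containing $\bt$ is $\prod_i\Pi_i^P(\bt)$.
\end{enumerate}
\end{lemma}

\subsection{The Tradeoff}

\begin{theorem}[Gao and Tang, Theorem 1]\label{thm:tradeoff}
Let $P$ implement $\phi$, and suppose $\phi(s,\by')\neq\phi(t,\by')$. Then, for any
$\by$, the relations
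\[
(s,\by)\sim_{(P,A)}(t,\by)\qquad\text{and}\qquad(s,\by)\sim_{(P,i)}(s,\by')
\]
cannot both hold. If moreover $\phi(s,\by)=\phi(t,\by)$, and $\phi(s,\by)$ and
$\phi(s,\by')$ lie in the same cell of $\Omega_i$, then $P$ reveals unnecessary
information either to the auctioneer about $i$ or to bidder $i$.
\end{theorem}

The first relation says that $t$ would have answered as $s$ did against $\by$. The
second says that $s$ has the same record against $\by'$. Then $t$ would answer as
$s$ does against $\by'$ too, so the outcome there cannot separate them.

\subsection{Two Conditions for the Frontier}

\begin{definition}
A protocol $P$ implementing $\phi$ satisfies \textbf{Ex-Post Potential Pivotality}
if, for every bidder $i$ and all $s,t,\by$ with $(s,\by)\nsim_{(P,A)}(t,\by)$,
there is a $\by'$ such that $\phi(s,\by')\neq\phi(t,\by')$ and
\[
(s,\by)\sim_{(P,i)}(s,\by')\qquad\text{or}\qquad(t,\by)\sim_{(P,i)}(t,\by').
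\]
\end{definition}

\begin{definition}
A protocol $P$ implementing $\phi$ satisfies \textbf{No Avoidable Bidder
Distinctions} if, for every bidder $i$, we have $\bt\sim_{(P,i)}\bt'$ whenever
$\theta_i=\theta_i'$, the outcomes $\phi(\bt)$ and $\phi(\bt')$ lie in the same
cell of $\Omega_i$, and $\Pi_i^P(\bt)=\Pi_i^P(\bt')$.
\end{definition}

The second condition says that the triple $(\theta_i,\omega_i,\Pi_i^P(\bt))$
determines bidder $i$'s cell in $P$.

\begin{theorem}[Gao and Tang, Theorem 2]\label{thm:frontier}
A protocol that implements $\phi$ and satisfies Ex-Post Potential Pivotality and No
Avoidable Bidder Distinctions is on the Privacy Frontier.
\end{theorem}

Call the protocol $P$, and let $Q$ be an implementation that privacy-dominates it.
The proof consists of showing that
\begin{equation}\label{eq:key}
R_i(z)=\Pi_i^P(\bt)\qquad\text{for every $i$, whenever $\bt$ reaches $z$ in $Q$.}
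\end{equation}
The left side is computed in $Q$ and the right side in $P$. The left side cannot
omit a type, or the auctioneer would learn something in $Q$ that she does not learn
in $P$. It cannot contain an extra type, or $Q$ would fail to separate two types at
a profile where the outcome depends on the difference. Given \eqref{eq:key}, each
party reads off its cell in $P$ as follows.

\begin{center}
\begin{tabular}{lll}
\toprule
Party & Computes in $Q$ & Determines the cell in $P$ by\\
\midrule
Auctioneer & $\prod_i R_i(z)$ & Lemma~\ref{lem:record}(b)\\
Bidder $i$ & $(\theta_i,\omega_i,R_i(z))$ & No Avoidable Bidder Distinctions\\
\bottomrule
\end{tabular}
\end{center}

\section{Randomized Protocols}\label{sec:random}

Could a competitor do better by adding noise to its questions or answers? In a
\emph{privately randomized protocol}, the game is finite and may contain chance
moves, each with positive probability. Type $t$ of bidder $i$ draws a pure strategy
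from a distribution $S_i(t)$. The bidders' draws are independent of each other and
of chance. The auctioneer observes the terminal history, including the chance
moves, which are her own coin tosses. Each bidder observes his own draw in addition
to $(\theta_i,r_i(z),\omega_i)$.

Such a protocol $Q$ \emph{implements} $\phi$ if at every $\bt$ the outcome is
$\phi(\bt)$ with probability one. It \emph{privacy-dominates} a deterministic
protocol $P$ if, for every party $k$, the distribution of $k$'s observation in $Q$
is the same at $\bt$ and $\bt'$ whenever $\bt\sim_{(P,k)}\bt'$. In other words,
each party's observation in $Q$ is a garbling of that party's observation in $P$,
in the sense of \citet{Blackwell}.

\begin{proposition}\label{prop:random}
Let $P$ be a deterministic protocol that implements $\phi$ and satisfies both
conditions of Theorem~\ref{thm:frontier}. Let $Q$ be a privately randomized
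protocol that implements $\phi$ and privacy-dominates $P$. Then each party has a
function of its observation in $Q$ that, at every $\bt$ and with probability one,
returns its cell in $P$.
\end{proposition}

Thus $Q$ is exactly as informative as $P$ for every party. Under their assumptions
on types, bids and ties, Gao and Tang verify both conditions for the descending
auction, the sealed-bid first-price auction and the ascending auction (in the
proofs of their Propositions 2 and 6). Given that verification,
Proposition~\ref{prop:random} applies to these formats.

Independence cannot be dropped, as a standard example shows. Let two bidders have
types in $\{0,1\}$ and let $\phi(\bt)=\theta_1\oplus\theta_2$ be their parity. The
sealed-bid protocol satisfies both conditions, since every report is pivotal and
each bidder faces one fixed question. Now give the bidders a common fair coin $c$
that the auctioneer does not see, and let them report $\theta_i\oplus c$. The
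bidders learn no more than before, and the auctioneer learns only the parity.

\section{Related Literature}\label{sec:lit}

The closest work is \citet{GT}; our numbering refers to their version of October 1,
2026. Their proof of Theorem~\ref{thm:frontier} uses a statement about four type
profiles (their Lemma 1), the rectangle property (Lemma 4), a passage from
one-bidder changes to arbitrary changes (Lemma 5), and one lemma for each condition
(Lemmas 6 and 7). We keep their order of argument, using pivotality first and
bidder distinctions second. The contradiction in our Step 1 is their impossibility
argument, and our Lemma~\ref{lem:record} is proved in the same way as their Lemma
4. What we change is to retain the sides $R_i(z)$ of the rectangle, rather than
only the fact that it is a rectangle. Their Lemma 1 is then contained in the
definition of $R_i(z)$, their Lemma 5 is not needed, and \eqref{eq:key} replaces
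the pairwise comparisons in their Lemmas 6 and 7.

The rectangle property is classical in communication complexity \citep{KN}, as is
its factorized form for randomized protocols \citep{BJKS}. \citet[Lemma 5.1]{BEOPV}
give a version for one player's transcript in the coordinator model, and use it in
a quantitative tradeoff between what the coordinator learns and what the players
learn. The introduction of an early version of \citet{HH} remarks that an agent can
tell from her own experience what the designer has learned about her. Gao and Tang
use a case of this fact when they analyze the descending auction. We claim no
novelty for the observation itself.

Theorem~\ref{thm:tradeoff} descends from the corners lemma of \citet{CK}.
Proposition~\ref{prop:random} is in the spirit of \citet{Kushilevitz}, who shows
that a two-party function with a perfectly private protocol has a deterministic
one. The parity example is an instance of the model of \citet{FKN}, in which the
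players share randomness that is hidden from a referee.

\section{Conclusion}\label{sec:conclusion}

A bidder's record determines what the auctioneer knows about him. Under Ex-Post
Potential Pivotality, every dominating implementation must leave the auctioneer
with the same knowledge. Under No Avoidable Bidder Distinctions, that knowledge
together with a bidder's type and outcome determines all that he learns.

The two conditions are not necessary, as Gao and Tang show in their Appendix B, and
we do not characterize the frontier. We also leave open what a randomized
competitor can gain if it may err with small probability.

\appendix
\section*{Appendix: Proofs}

\subsection*{Privacy}

\subsubsection*{PROOF OF LEMMA \ref{lem:record}}

\begin{proof}
Play ends at $z$ exactly when every bidder who moves on the path to $z$ chooses the
action that stays on the path. Grouping these requirements by bidder gives (a). If
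$\bt$ reaches $z$, then by (a) the auctioneer's cell containing $\bt$ is
$\prod_iR_i(z)$. Fixing $\bt_{-i}$ in this product gives $\Pi_i^P(\bt)=R_i(z)$,
which proves (b).
\end{proof}

\subsubsection*{PROOF OF THEOREM \ref{thm:tradeoff}}

\begin{proof}
Suppose both relations hold. Then $(s,\by)$ and $(t,\by)$ reach the same $z$, and
$(s,\by')$ reaches some $z'$ with $r_i(z')=r_i(z)$. By Lemma~\ref{lem:record}(a),
$t\in R_i(z)=R_i(z')$, and so $(t,\by')$ also reaches $z'$. Hence
$\phi(s,\by')=g(z')=\phi(t,\by')$, a contradiction. Under the additional
hypotheses, the failure of either relation is by definition the corresponding
unnecessary revelation.
\end{proof}

\subsubsection*{PROOF OF THEOREM \ref{thm:frontier}}

\begin{proof}
Let $P$ satisfy both conditions, and let $Q$ implement $\phi$ and privacy-dominate
$P$. Histories, records and the sets $R_i$ below all refer to $Q$. Let $\bt$ reach
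$z$.

\textbf{Step 1: $R_i(z)=\Pi_i^P(\bt)$ for every $i$.} Write $\bt=(s,\by)$. By
Lemma~\ref{lem:record}(a), $t\in R_i(z)$ if and only if $(t,\by)$ reaches $z$. If
$t\in\Pi_i^P(\bt)$, then $(t,\by)$ does reach $z$, by domination for the
auctioneer.

Conversely, suppose that $(s,\by)$ and $(t,\by)$ both reach $z$ but
$(s,\by)\nsim_{(P,A)}(t,\by)$. This supposition is symmetric in $s$ and $t$. After
exchanging them if necessary, Ex-Post Potential Pivotality gives a $\by'$ with
\[
\phi(s,\by')\neq\phi(t,\by')\qquad\text{and}\qquad(s,\by)\sim_{(P,i)}(s,\by').
\]
By domination for bidder $i$, the profile $(s,\by')$ reaches some $z'$ with
$r_i(z')=r_i(z)$. Then $t\in R_i(z)=R_i(z')$, so $(t,\by')$ reaches $z'$ as well,
by Lemma~\ref{lem:record}(a). This gives $\phi(s,\by')=g(z')=\phi(t,\by')$, a
contradiction.

\textbf{Step 2: Reconstruction.} The auctioneer's observation in $Q$ determines
$\prod_iR_i(z)=\prod_i\Pi_i^P(\bt)$, which is her cell in $P$ by
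Lemma~\ref{lem:record}(b). Bidder $i$'s observation in $Q$ determines $\theta_i$,
$\omega_i$ and $R_i(z)=\Pi_i^P(\bt)$, which determine his cell in $P$ by No
Avoidable Bidder Distinctions. So the domination is not strict.
\end{proof}

\subsection*{Randomized Protocols}

\subsubsection*{PROOF OF PROPOSITION \ref{prop:random}}

\begin{proof}
Say that $\bt$ \emph{reaches} $z$ in $Q$ if $z$ has positive probability at $\bt$.
Let $p_i(t,z)$ be the probability that a strategy drawn from $S_i(t)$ chooses $a$
at $I$ for every pair $(I,a)$ in $r_i(z)$. Put $R_i(z)=\{t:p_i(t,z)>0\}$. This set
again depends only on $r_i(z)$. By independence,
\[
\Pr(z\mid\bt)=c(z)\prod_i p_i(\theta_i,z),
\]
where $c(z)>0$ is the product of the probabilities of the chance moves on the path
to $z$. Hence Lemma~\ref{lem:record}(a) holds for $Q$.

Steps 1 and 2 above use Lemma~\ref{lem:record}(b) only for the deterministic
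protocol $P$. Apart from Lemma~\ref{lem:record}(a), they use three facts about $Q$.
Whenever $\bt$ reaches $z$:
\begin{enumerate}
\item[(i)] $g(z)=\phi(\bt)$;
\item[(ii)] if $\bt\sim_{(P,A)}\bt'$, then $\bt'$ reaches $z$;
\item[(iii)] if $\bt\sim_{(P,i)}\bt'$, then $\bt'$ reaches some $z'$ with
$r_i(z')=r_i(z)$.
\end{enumerate}
Fact (i) holds because $Q$ implements $\phi$ with probability one. For (ii),
domination gives $z$ the same positive probability at $\bt'$ as at $\bt$. For
(iii), it gives the record $r_i(z)$ the same positive probability at $\bt'$ as at
$\bt$. Thus Step 1 holds whenever $z$ has positive probability at $\bt$, and Step 2
supplies the required functions.
\end{proof}

\end{document}
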